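# Superactivation of Classical State Masking over Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication over a finite-dimensional state-dependent quantum channel whose encoder measures its side information and must hide both a masked system and the measurement outcome from the receiver. We show that the capacity at zero leakage rate can be superactivated. Two measurement channels on qubits have zero capacity separately and capacity exactly $1/2$ together, and we determine their entire masking regions, alone and in combination. Other channels in the same family have zero-leakage capacity arbitrarily close to one bit, although the known $n$-letter formula vanishes at zero leakage for every $n$. Superactivation is impossible if, for both channels, the side information and the channel state are conditionally independent given the masked system. Under this Markov condition, a single-letter formula decides whether the zero-leakage capacity is positive. For measurement channels it also gives the value, even when the side information is non-commuting.

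## I. Introduction

A transmitter that adapts its signal to the state of a channel tends to reveal that state. Merhav and Shamai [1] determined the resulting tradeoff between communication rate and leakage rate for the Gel'fand–Pinsker channel [2]. The most demanding point of this tradeoff is the *zero-leakage capacity*, the highest rate at which the leakage per channel use can be made to vanish.

Classical-quantum channels with channel side information (CSI) at the encoder were studied by Boche, Cai, and Nötzel [3]. Pereg, Deppe, and Boche introduced quantum state masking in [4] and treated unassisted classical messages in [5]. In the model of [5], the channel acts on Alice's input $A$ and on a state system $E$. Alice holds a CSI system $E_0$, and a third system $C$ is to be masked. She measures $E_0^n$, obtains an outcome $V$, and encodes her message according to $V$. The leakage to Bob's output is $I(C^nV;B^n)$, so the outcome must be concealed along with $C^n$. The authors give a regularized formula for the masking region, and a single-letter formula for measurement channels with classical CSI.

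This leakage has a feature with no counterpart in [1]: Alice chooses part of the secret. She can measure a relation between several CSI systems while learning nothing about any one of them, and what she has not learned need not be hidden. This suggests the following question.

*Can two channels, neither of which can communicate at zero leakage rate, do so when Alice measures their side information jointly?*

Such behavior is called superactivation. It is known for the quantum capacity [6], the zero-error capacity [7], and the secrecy capacity of arbitrarily varying channels [8]. It was recently established for the private capacity of quantum channels [9, 10]. It cannot occur for the ordinary classical capacity, which vanishes only for constant channels. To our knowledge, it has not been considered for state masking.

In this paper, we answer the question affirmatively. Our two channels each perform a Bell measurement on a randomly chosen pair out of three qubits. Over either channel alone, every transmitted bit costs a bit of leakage, whatever the blocklength. Together, they carry $1/2$ bit per use with leakage exactly zero, which equals the capacity of either channel without any masking requirement. By changing the probability with which the pair is chosen, we also obtain channels for which the regularized formula of [5], evaluated at zero leakage, misses the whole capacity.

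We then identify a condition on the state that prevents superactivation, namely $I(E_0;E|C)=0$. For such states, a single-letter formula decides positivity of the zero-leakage capacity of every quantum channel, and equals that capacity for measurement channels. At zero leakage, this extends the single-letter result of [5] to non-commuting CSI. The condition is sharp in the following class: the state is a product $\varphi_{E_0F}\otimes\varphi_{GC}$ with $E=(F,G)$, and $G$ is correlated with $C$. In this class, every state that violates the condition admits a superactivating pair. The class includes classical states, so the effect comes from concealing a chosen measurement and does not require entanglement.

Our codes use teleportation and entanglement swapping [11, 12], coset coding for wiretap channels [13], and the idea of Körner and Marton [14] of working with parities alone. The converse bounds for the Bell channels use the symmetry of the 50% erasure channel, as in [6, 15]. The converse for Markov states must handle collective measurements of the CSI. It uses conditionally independent replicas of the transmission, a telescoping sum in the style of Csiszár and Körner [16], and a conditioning argument of the kind used in information-theoretic de Finetti theorems [17].

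## II. Definitions and Related Work

### A. Notation, States, and Information Measures

All Hilbert spaces are finite-dimensional, all measurements (POVMs) have finitely many outcomes, and logarithms are binary. We write $H$ for the von Neumann entropy, and $I(A;B)$ and $I(A;B|C)$ for the mutual information and its conditional version. A sequence is written $A_i^n=(A_i,\ldots,A_n)$, with $A^n=A_1^n$. For a state $\beta$ of several qubits, $\beta_{\mathcal I}$ is its marginal on the set $\mathcal I$. Binary vectors are added modulo 2.

For $b=(b',b'')\in\mathbb F_2^2$, the Bell state $\Phi^b$ is the joint eigenstate of the Pauli products $\mathsf X\otimes\mathsf X$ and $\mathsf Z\otimes\mathsf Z$ with eigenvalues $(-1)^{b'}$ and $(-1)^{b''}$. We put $\Phi=\Phi^{00}$. The Bell measurement is the POVM $\{\Phi^b\}$.

### B. Quantum Channel

A state-dependent channel consists of a quantum channel $\mathcal N_{EA\to B}$ and a state $\varphi_{E_0EC}$, with an independent copy of the state for each use. The state may be mixed, since a purifying system can be given to the channel and ignored [5, Remark 1]. We call the holder of $C$ Charlie. A *measurement channel* is a channel whose output $B\equiv Y$ is classical. The product $\mathcal N_1\otimes\mathcal N_2$ has the state $\varphi_1\otimes\varphi_2$.

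**Definition 1.** The state $\varphi_{E_0EC}$ is *Markov* if $I(E_0;E|C)_\varphi=0$.

The condition refers to $\varphi$ before any purification. It holds when there is no CSI, and for random-parameter channels, where $E_0$, $E$, and $C$ are copies of one random variable. It also holds when $E$ and $C$ are copies of a random variable $J$ and Alice holds an arbitrary quantum state that depends on $J$.

The next example is not Markov.

**Example 1 (Bell channels).** Let $A,E_0,F,G,C$ be qubits, let $E=(F,G)$, and let
$$
\varphi_{E_0EC}=\Phi_{E_0F}\otimes\Phi_{GC}. \tag{1}
$$
Fix $\varepsilon\in(0,1)$. The channel draws a flag $Q\sim\text{Bernoulli}(\varepsilon)$, performs a Bell measurement on two of the qubits $A,F,G$, and discards the third. Bob receives $Y=(Q,K)$, where $K$ is the measurement outcome. The following table specifies the measured pair for two channels.

| | $Q=0$ | $Q=1$ |
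|---|---|---|
| $\mathcal M^A_\varepsilon$ | $(A,F)$ | $(A,G)$ |
| $\mathcal M^F_\varepsilon$ | $(A,F)$ | $(F,G)$ |

When $Q=0$, both channels compare the input with the qubit that Alice can steer. When $Q=1$, the qubit named in the superscript is teleported to Charlie, and Bob receives the Pauli correction.

### C. Coding

We use the coding model of [5].

**Definition 2.** A $(2^{nR},n)$ masking code consists of a POVM on $E_0^n$ with outcome $V$, input states $\alpha^{m,v}_{A^n}$, and a decoding POVM on $B^n$. The message $M$ is uniform on $2^{nR}$ values, and Alice's POVM does not depend on it. Given $(M,V)=(m,v)$, Alice sends $\alpha^{m,v}$ through $\mathcal N^{\otimes n}$. The *leakage* of the code is $I(C^nV;B^n)$.

A pair $(R,L)$ is achievable if, for every $\delta>0$ and all large $n$, some $(2^{nR},n)$ code has average error probability at most $\delta$ and leakage at most $n(L+\delta)$. The masking region is the set of achievable pairs. The capacity-leakage function $\mathbb C(\mathcal N,L)$ is the supremum of the rates achievable with a given $L$.

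Throughout, the supremum of an empty set of rates is taken to be zero. As in [5], the POVM need not have rank one and the input states may be mixed. Only the recorded outcome $V$ and the systems $C^n$ are concealed.

**Definition 3.** Two channels *superactivate* if
$$
\mathbb C(\mathcal N_1,0)=\mathbb C(\mathcal N_2,0)=0\quad\text{and}\quad \mathbb C(\mathcal N_1\otimes\mathcal N_2,0)>0 .
$$

### D. Related Work

A *single-letter scheme* consists of a POVM $\{\Lambda^s\}$ on $E_0$, a conditional distribution $p_{X|S}$, and input states $\alpha_A^{x,s}$. Let $\mathcal R(\mathcal N)$ be the set of pairs satisfying
$$
0\le R\le I(X;B)-I(X;S),\qquad L\ge I(CS;XB) \tag{2}
$$
for some scheme. In [5], the input is written as a function of $x$ alone. We let it depend on $s$ too, as in [1], which can only enlarge the set.

In [5, Theorem 3], the masking region is stated to be $\bigcup_n\frac1n\mathcal R(\mathcal N^{\otimes n})$, and a single-letter region is given for measurement channels with classical CSI. The converse for the latter takes $V$ to be the entire classical CSI sequence. This amounts to including a copy of the CSI in $C$, which makes the state Markov. Our proofs do not use that theorem.

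Call a scheme *admissible* if $I(CS;XB)=0$. Then $X$ is independent of $S$, and the largest rate in (2) at $L=0$ is
$$
\mathsf R_0(\mathcal N)=\sup_{\text{admissible schemes}} I(X;B). \tag{3}
$$
At $L=0$, the formula for the capacity-leakage function in [5, Corollary 4] is thus at most $\sup_n\frac1n\mathsf R_0(\mathcal N^{\otimes n})$.

We use the Holevo–Schumacher–Westmoreland theorem in the following form.

**Theorem 1** (see [18, 19]). For a finite ensemble $\{p_X(x),\sigma_B^x\}$, every rate below $I(X;B)$ is attained with vanishing error by codewords of the form $\sigma^{x_1}\otimes\cdots\otimes\sigma^{x_n}$.

In an admissible scheme, the state of $CSB$ given $X=x$ is $\rho_{CS}\otimes\sigma_B^x$. Applying the scheme letter by letter to a codeword from Theorem 1 therefore gives
$$
\mathbb C(\mathcal N,0)\ge\mathsf R_0(\mathcal N), \tag{4}
$$
with leakage exactly zero.

Alice's measurement plays the role of a message-oblivious helper, as studied for classical channels by Lapidoth and Wang [20]. There, the helper's description is limited in rate. Here, it has unlimited rate but must remain secret.

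## III. Main Results

We first determine the masking region of each Bell channel.

**Theorem 2.** Let $\mathcal M$ be $\mathcal M^A_\varepsilon$ or $\mathcal M^F_\varepsilon$, with $0<\varepsilon<1$.

1) For every $L\ge0$,
$$
\mathbb C(\mathcal M,L)=
\begin{cases}
\min\{1-\varepsilon,\ 1-2\varepsilon+L\}, & \varepsilon\le\frac12,\\[2pt]
\min\{1-\varepsilon,\ \frac{1-\varepsilon}{\varepsilon}L\}, & \varepsilon\ge\frac12 .
\end{cases} \tag{5}
$$
For $\varepsilon<\frac12$, every rate below $1-2\varepsilon$ is attained with exponentially small error probability and total leakage.

2) For every $n$, we have $\mathsf R_0(\mathcal M^{\otimes n})=0$.

The proof is given in Appendix B.

**Remark 1.** For $\varepsilon<\frac12$, the zero-leakage capacity is $1-2\varepsilon$, whereas $\bigcup_n\frac1n\mathcal R(\mathcal M^{\otimes n})$ contains no point $(R,0)$ with $R>0$. Hence the union in [5, Theorem 3] needs a closure, and the formula in [5, Corollary 4] fails at $L=0$. As $\varepsilon\to0$, the missing rate approaches the full capacity without masking.

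Our main result concerns the joint use of the two channels.

**Theorem 3.**

1) For every $\varepsilon\in(0,1)$,
$$
\mathbb C(\mathcal M^A_\varepsilon\otimes\mathcal M^F_\varepsilon,0)\ \ge\ \mathsf R_0(\mathcal M^A_\varepsilon\otimes\mathcal M^F_\varepsilon)\ \ge\ 2(1-\varepsilon)^2 . \tag{6}
$$

2) For $\varepsilon=\frac12$ and every $L\ge0$,
$$
\mathbb C(\mathcal M^A_{1/2}\otimes\mathcal M^F_{1/2},L)=\min\Big\{1,\ \frac{1+L}{2}\Big\}. \tag{7}
$$

The proof is given in Appendix C. Combining the two theorems gives the following.

**Corollary 4.** The channels $\mathcal M^A_\varepsilon$ and $\mathcal M^F_\varepsilon$ superactivate for every $\varepsilon\in[\frac12,1)$. At $\varepsilon=\frac12$, each has capacity-leakage function $\min\{\frac12,L\}$, and their joint zero-leakage capacity is exactly $\frac12$.

In the joint code, Alice performs a Bell measurement on her two CSI qubits, which entangles $F_1$ with $F_2$. She also sends a Bell pair $A_1A_2$. If neither flag is raised, the sum of Bob's two outcomes carries two bits. If a flag is raised, the first channel can pass only $A_1$ to Charlie, and the second only $F_2$. These qubits belong to different pairs, and nothing leaks. Two copies of the same channel would sometimes pass him both halves of one pair.

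**Remark 2.** The converse parts of Theorems 2 and 3 remain valid if Alice's measurement may depend on the message. They do rely on $V$ being counted in the leakage. If it is omitted, each channel attains every rate below $1-\varepsilon$ with $I(C^n;Y^n)=0$ (see Appendix B).

Next, we turn to Markov states. For $x\ge0$, define
$$
g_d(x)=2t\log d+(1+t)\log(1+t)-t\log t,\qquad t=d^{5/2}\sqrt x . \tag{8}
$$
This function is continuous, increasing, and concave, and $g_d(0)=0$.

**Theorem 5.** Let $\mathcal N$ be a state-dependent channel with a Markov state and output dimension $d$.

1) We have $\mathsf R_0(\mathcal N)\le\mathbb C(\mathcal N,0)\le g_d(\mathsf R_0(\mathcal N))$. In particular, $\mathbb C(\mathcal N,0)>0$ if and only if $\mathsf R_0(\mathcal N)>0$.

2) If $\mathcal N$ is a measurement channel, then $\mathbb C(\mathcal N,0)=\mathsf R_0(\mathcal N)$.

3) Two channels with Markov states never superactivate.

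The proof is given in Appendix D. For a measurement channel with a Markov state, it follows that the zero-leakage capacity is attained by measuring one CSI system at a time, with leakage exactly zero.

**Example 2.** Let $E\equiv C\equiv J$ be uniform on $\{0,1,2\}$. Given $J=j$, let Alice hold the pure state $\theta^j$ with vector $\cos\frac{2\pi j}{3}|0\rangle+\sin\frac{2\pi j}{3}|1\rangle$. The input is a classical pair $(a,b)\in\{0,1,2\}\times\{0,1\}$. The output is $b$ if $a\ne J$, and otherwise a symbol $*_J$ that reveals $J$.

The POVM $\{\frac23(\mathbb 1-\theta^a)\}$ always returns some $a\ne J$, so $\mathsf R_0\ge1$. Since the CSI states are not orthogonal, every POVM has an outcome compatible with two values of $J$. Each symbol $*_j$ is impossible under one of these values, so an admissible scheme never produces it. By Theorem 5, the zero-leakage capacity is exactly $1$, even with collective measurements.

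Finally, the Markov condition is sharp for states of the same product form as (1).

**Theorem 6.** Let $\varphi=\varphi_{E_0F}\otimes\varphi_{GC}$ with $E=(F,G)$, and suppose that $\varphi_{GC}$ is not a product state. There exist two superactivating channels, each with state $\varphi$, if and only if $I(E_0;E|C)_\varphi>0$. In that case, they can be chosen with a classical binary input and four classical outputs.

The proof is given in Appendix E.

## IV. Summary and Concluding Remarks

Requiring the encoder to conceal its measurement changes the structure of the masking problem. Under this requirement, two channels with zero zero-leakage capacity can together carry as much as either one carries with no masking at all. The step from exactly zero to exponentially small leakage also matters: the $n$-letter formula can vanish for every $n$ while the capacity is nearly one bit. Neither effect occurs for Markov states, where the side information says nothing about the channel state beyond what the masked system already says.

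Three questions remain open here. Theorem 6 characterizes superactivation only for states of product form. For Markov states and quantum outputs, Theorem 5 determines positivity of the capacity but not its value. Finally, all the zero-leakage capacities that we have evaluated are attained with vanishing total leakage, and we do not know whether this holds for every channel.

## Appendix A: Information Theoretic Tools

### 1. Standard Facts

We use the chain rule, strong subadditivity, and data processing freely. We also use the following results.

* *Weak monotonicity:* $H(A_1A_2)+H(A_2A_3)\ge H(A_1)+H(A_3)$.
* *Pinsker's inequality:* $\|\rho_{AB}-\rho_A\otimes\rho_B\|_1\le\sqrt{2I(A;B)}$.
* *Continuity* [21]: if $\frac12\|\rho_{WB}-\sigma_{WB}\|_1\le t$ and $\dim B\le d$, then the conditional entropies $H(B|W)$ of the two states differ by at most $2t\log d+(1+t)\log(1+t)-t\log t$.
* *Steering* [22]: if $\psi_{E_0P}$ is pure and the operators $\tau_\ell\ge0$ sum to $\psi_P$, then $\tau_\ell=\mathrm{Tr}_{E_0}(\Lambda^\ell\psi)$ for some POVM $\{\Lambda^\ell\}$ on $E_0$.
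* *Structure of Markov states* [23]: if $I(E_0;E|C)=0$, then after an isometry on $C$ we may write $C=(J,C',D)$ and
$$
\varphi=\sum_{j=1}^N q(j)\,|j\rangle\langle j|_J\otimes\theta^j_{E_0C'}\otimes\eta^j_{ED}. \tag{A1}
$$

Consider a sequence of codes achieving $(R,L)$. Fano's inequality gives $H(M|B^n)=o(n)$. Since $M$ is classical, $I(C^nV;M|B^n)\le H(M|B^n)$. Hence
$$
nR\le I(M;B^n)+o(n),\qquad I(C^n;B^n|MV)\le I(C^nV;MB^n)\le nL+o(n). \tag{A2}
$$

### 2. Bell Measurements

**Lemma 7.** Let two $k$-qubit registers $P,P'$ be measured pairwise in the Bell basis, with outcome $K$.

(a) If one register is maximally mixed and in a product state with all other systems, then $K$ is uniform and independent of the unmeasured systems.

(b) If $PP'$ is in a state $\alpha\otimes\omega$, then $2k-H(K)\le\min\{k-H(\alpha),\,k-H(\omega)\}$.

(c) If $PP'C^k$ is in the state $\beta\otimes\Phi^{\otimes k}$, then $I(K;C^k)=k-H(\beta)$.

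*Proof.* Part (a) holds because the partial trace of every Bell projector is $\mathbb 1/2$.

For (b), fix $\omega$. By (a), the channel that takes $\alpha$ to the law of $K$ takes the maximally mixed state to the uniform law. Data processing for the relative entropy gives $2k-H(K)\le k-H(\alpha)$. The other bound is symmetric.

Part (c) is teleportation. The marginal of $C^k$ is maximally mixed, and given $K$ its state is a Pauli conjugate of $\beta$. ∎

### 3. Random Subsets

For a state $\beta$ of $n$ qubits, define
$$
\Delta_\beta(\mathcal I)=|\mathcal I|-H(\beta_{\mathcal I})\ \ge 0 .
$$

**Lemma 8.** Let $\mathcal I$ contain each index independently with probability $1-\varepsilon$. Then $\mathbb E\Delta_\beta(\mathcal I)\le n(1-\varepsilon)$, and
$$
\mathbb E\Delta_\beta(\mathcal I)\le
\begin{cases}
n(1-2\varepsilon)+\mathbb E\Delta_\beta(\mathcal I^c), & \varepsilon\le\frac12,\\[2pt]
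\frac{1-\varepsilon}{\varepsilon}\,\mathbb E\Delta_\beta(\mathcal I^c), & \varepsilon\ge\frac12 .
\end{cases}
$$

*Proof.* The first claim holds because entropy is nonnegative. Let $f(p)$ be the expected entropy of a subset that contains each index independently with probability $p$.

For $\varepsilon\le\frac12$, assign the indices independently to three sets with probabilities $\varepsilon$, $1-2\varepsilon$, and $\varepsilon$. Weak monotonicity gives $2f(1-\varepsilon)\ge2f(\varepsilon)$, which is the first case.

For the second case, $f''(p)$ is a sum over $i\ne j$ of expectations of
$$
H(\beta_{\mathcal S\cup\{i,j\}})-H(\beta_{\mathcal S\cup\{i\}})-H(\beta_{\mathcal S\cup\{j\}})+H(\beta_{\mathcal S})\le0,
$$
where $\mathcal S$ is a random subset of the other indices. Thus $np-f(p)$ is convex and vanishes at $0$, so $(np-f(p))/p$ is nondecreasing. Compare its values at $1-\varepsilon\le\varepsilon$. ∎

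### 4. Measured Correlations

**Lemma 9.** Let $\dim B\le d$, and suppose that $I(X;B)\le c$ for the outcome $X$ of every POVM on $W$. Then $I(W;B)\le g_d(c)$, whatever the dimension of $W$.

*Proof.* Expand $\Theta=\rho_{WB}-\rho_W\otimes\rho_B$ as $\sum_a\Theta_a\otimes O_a$, where the at most $d^2$ Hermitian operators $O_a$ form a Hilbert–Schmidt orthonormal basis. Then $\|O_a\|_\infty\le1$ and $\|O_a\|_1\le\sqrt d$. If $X$ is the outcome of measuring the sign of $\Theta_a$, then
$$
\|\Theta_a\|_1=\mathrm{Tr}[\Theta(\mathrm{sgn}\,\Theta_a\otimes O_a)]\le\|\rho_{XB}-\rho_X\otimes\rho_B\|_1\le\sqrt{2c}.
$$
Hence $\frac12\|\Theta\|_1\le d^{5/2}\sqrt c$. Apply the continuity bound to $\rho_{WB}$ and $\rho_W\otimes\rho_B$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal I=\{i:Q_i=0\}$. We call this set the pattern.

### 1. Direct Part

*Code construction.* Let $\varepsilon<\frac12$ and $0<4\delta<1-2\varepsilon$. Put
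$$
k_0=\lceil n(\varepsilon+2\delta)\rceil,\qquad k_1=\lfloor n(1-\varepsilon-2\delta)\rfloor .
$$
Given a binary $k_1\times n$ matrix, let $\mathscr C_1$ be its row space and $\mathscr C_0$ the span of its first $k_0$ rows. Call a pattern *good* if

(i) the columns in $\mathcal I$ have rank $k_1$, and

(ii) the restriction of $\mathscr C_0$ to $\mathcal I^c$ is all of $\mathbb F_2^{\mathcal I^c}$.

For a uniformly random matrix, the union bound shows that these conditions fail with probability at most $2^{k_1-|\mathcal I|}$ and $2^{|\mathcal I^c|-k_0}$, respectively. Both are at most $2^{-n\delta}$ when $|\mathcal I^c|\le n(\varepsilon+\delta)$. By Hoeffding's inequality, there is a matrix for which the pattern is bad with probability at most
$$
\nu_n=e^{-2n\delta^2}+2^{1-n\delta}.
$$
Fix such a matrix. For large $n$, it has full rank by (i). The messages are the $2^{k_1-k_0}$ cosets of $\mathscr C_0$ in $\mathscr C_1$.

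*Encoding and decoding.* Alice measures $E_0^n$ with the projectors $\sum_{u^n\in v}|u^n\rangle\langle u^n|$, where $v$ runs over the cosets of $\mathscr C_0$ in $\mathbb F_2^n$. Given the outcome $v$, the systems $F^n$ are in the basis state $|U^n\rangle$ with $U^n$ uniform on $v$. To send $m$, she transmits $|X^n\rangle$ with $X^n$ drawn uniformly from the coset $m+v$.

Let $W^n=X^n+U^n$. Given $(m,v)$, the vector $W^n$ is uniform on $m$. It is independent of $U^n$, and it is also independent of $X^n$. For $i\in\mathcal I$, the outcome $K_i$ consists of $W_i$ and a fresh uniform bit. By (i), Bob recovers $W^n$, and hence $m$, whenever the pattern is good.

*Analysis of leakage.* Fix a good pattern. The teleported qubits are in the basis state $X_{\mathcal I^c}$ for $\mathcal M^A_\varepsilon$, and $U_{\mathcal I^c}$ for $\mathcal M^F_\varepsilon$. In either case, by (ii), they are maximally mixed given $(M,V,W^n)$. By Lemma 7(a), $K_{\mathcal I^c}$ is uniform and independent of $(C^n,V,K_{\mathcal I})$. Moreover, $K_{\mathcal I}$ is independent of $(C^n,V)$. Thus a good pattern contributes no leakage.

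A bad pattern contributes at most $H(K^n)\le2n$, and the pattern is independent of $(C^n,V)$. Therefore
$$
I(C^nV;Y^n)\le2n\nu_n .
$$
Since $\delta$ is arbitrary, all rates below $1-2\varepsilon$ are attained with exponentially small error and leakage.

*The other corner point.* For any $\varepsilon\in(0,1)$, use the same code with $k_0=0$ and without condition (ii). Its rate approaches $1-\varepsilon$. The pair $(M,Y^n)$ is independent of $V$. Given $(M,V,Y^n)$, the qubits $C_{\mathcal I^c}$ are pure and the qubits $C_{\mathcal I}$ are maximally mixed. Hence
$$
I(C^nV;Y^n)\le I(C^nV;MY^n)=\mathbb E|\mathcal I^c|=n\varepsilon .
$$
If $V$ is not revealed, the teleported qubits of this code are maximally mixed given $W^n$. Then $I(C^n;Y^n)=0$, as claimed in Remark 2.

The point $(0,0)$ is achieved by a trivial measurement and maximally mixed inputs. Leakages add under concatenation of codes, so time sharing gives (5) as a lower bound.

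### 2. Converse Part

Given $(M,V)=(m,v)$, the state before the channel has the form
$$
\alpha_{A^n}\otimes\omega_{F^n}\otimes\Phi_{GC}^{\otimes n}, \tag{B1}
$$
where $\alpha$ and $\omega$ may depend on $(m,v)$. This also holds for message-dependent measurements, and it is all that we use about the encoder. Put $\beta=\alpha$ for $\mathcal M^A_\varepsilon$ and $\beta=\omega$ for $\mathcal M^F_\varepsilon$. Expectations below are over $M$, $V$, and the independent pattern $\mathcal I$.

When $C^n$ is traced out, $G^n$ is maximally mixed. By Lemma 7(a), $K_{\mathcal I^c}$ is then uniform and independent of $K_{\mathcal I}$, given $(M,V,Q^n)$. Lemma 7(b) yields
$$
I(M;Y^n)\le 2n-H(K^n|MVQ^n)\le\mathbb E\min\{\Delta_\alpha(\mathcal I),\Delta_\omega(\mathcal I)\}\le\mathbb E\Delta_\beta(\mathcal I). \tag{B2}
$$
Keeping only the flagged positions and applying Lemma 7(c), we obtain
$$
I(C^n;Y^n|MV)\ge\mathbb E\Delta_\beta(\mathcal I^c). \tag{B3}
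$$
By (A2), $nR\le\mathbb E\Delta_\beta(\mathcal I)+o(n)$ and $\mathbb E\Delta_\beta(\mathcal I^c)\le nL+o(n)$. Applying Lemma 8 for each $(m,v)$ proves (5).

For part 2, take an admissible scheme for $\mathcal M^{\otimes n}$. The bounds (B2) and (B3) hold with $(X,S)$ in place of $(M,V)$, and the left side of (B3) is zero. The pattern $\mathcal I=\emptyset$ has positive probability, so $\beta$ is maximally mixed for every $(x,s)$ of positive probability. Then (B2) gives $I(X;Y^n)=0$. ∎

## Appendix C: Proof of Theorem 3

Subscripts 1 and 2 refer to $\mathcal M^A_\varepsilon$ and $\mathcal M^F_\varepsilon$, respectively.

### 1. Direct Part

Alice performs a Bell measurement on her two CSI qubits. The outcome $s$ is uniform and leaves $F_1F_2$ in the state $\Phi^s$. Let $X$ be uniform on $\mathbb F_2^2$ and independent of $S$. Given $(x,s)$, Alice prepares $\Phi^{x+s}$, so that the state before the channels is
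$$
\Phi^{x+s}_{A_1A_2}\otimes\Phi^s_{F_1F_2}\otimes\Phi_{G_1C_1}\otimes\Phi_{G_2C_2}.
$$
The first channel always measures $A_1$, and the second always measures $F_2$. There are three cases.

* *$Q_1=Q_2=0$.* The state of $A_1A_2F_1F_2$ is an eigenstate of $\mathsf X^{\otimes4}$ and $\mathsf Z^{\otimes4}$, with eigenvalues labeled by $x$. Hence $K_1+K_2=x$. The outcome $K_1$ is uniform, and $C_1C_2$ is not involved.

* *$Q_2=1$.* The qubit $A_2$ is discarded, so $A_1$ is maximally mixed and uncorrelated with the remaining systems. By Lemma 7(a), $K_1$ is uniform and independent of the unmeasured systems. The qubit $F_1$ has now been measured or discarded, so $F_2$ is maximally mixed and uncorrelated. By the same lemma, $K_2$ is uniform and independent of $(K_1,C_1,C_2)$.

* *$Q_1=1$, $Q_2=0$.* The qubit $F_1$ is discarded. The same argument applies, first to $F_2$ and then to $A_1$.

In every case, the output is independent of $C_1C_2$ and its law does not depend on $s$. The scheme is therefore admissible. Bob learns $X$ with probability $(1-\varepsilon)^2$ and otherwise learns nothing, so $I(X;Y_1Y_2)=2(1-\varepsilon)^2$. Together with (4), this proves part 1.

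At $\varepsilon=\frac12$, this scheme approaches $(R,L)=(\frac12,0)$. Using the channels separately approaches $(1,1)$, by Theorem 2. Time sharing gives (7) as a lower bound.

### 2. Converse Part

Let $\varepsilon=\frac12$. Given $(M,V)$, the state again has the form (B1), with $\alpha$ and $\omega$ on $2n$ qubits. Let $\mathcal I_1,\mathcal I_2$ be the two patterns, with complements taken within the respective channel. The teleported qubits are $A_{\mathcal I_1^c}$ and $F_{\mathcal I_2^c}$, and these two registers are in a product state. The arguments for (B2) and (B3), together with (A2), give
$$
nR\le\mathbb E\min\{\Delta_\alpha(\mathcal I_1\cup\mathcal I_2),\ \Delta_\omega(\mathcal I_1\cup\mathcal I_2)\}+o(n), \tag{C1}
$$
$$
\mathbb E\Delta_\alpha(\mathcal I_1^c)+\mathbb E\Delta_\omega(\mathcal I_2^c)\le nL+o(n). \tag{C2}
$$
Since $\mathbb E|\mathcal I_1\cup\mathcal I_2|=n$, the first bound gives $R\le1$.

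By weak monotonicity,
$$
H(\alpha_{\mathcal I_1\cup\mathcal I_2})+H(\alpha_{\mathcal I_1^c\cup\mathcal I_2})\ge H(\alpha_{\mathcal I_1})+H(\alpha_{\mathcal I_1^c}).
$$
The pairs $(\mathcal I_1,\mathcal I_2)$ and $(\mathcal I_1^c,\mathcal I_2)$ have the same law. Thus $\mathbb EH(\alpha_{\mathcal I_1\cup\mathcal I_2})\ge\mathbb EH(\alpha_{\mathcal I_1^c})$. The same argument applies to $\omega$ with the channels exchanged. Consequently,
$$
\mathbb E\Delta_\alpha(\mathcal I_1\cup\mathcal I_2)\le\frac n2+\mathbb E\Delta_\alpha(\mathcal I_1^c),\qquad
\mathbb E\Delta_\omega(\mathcal I_1\cup\mathcal I_2)\le\frac n2+\mathbb E\Delta_\omega(\mathcal I_2^c).
$$
Bounding the minimum in (C1) by the average and using (C2), we obtain $R\le(1+L)/2$. ∎

## Appendix D: Proof of Theorem 5

Write the state as in (A1), and define channels from $A$ to $BD$ by
$$
\mathcal N_j(\alpha)=\mathcal N_{EA\to B}(\eta^j_{ED}\otimes\alpha_A).
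$$
In a single-letter scheme, given $(x,s,j)$, the system $C'$ is in a product state with $BD$, and its state does not depend on $x$. Hence a scheme is admissible if and only if $X$ is independent of $S$ and there are states $\sigma^x_B$ with
$$
\mathcal N_j(\alpha^{x,s})=\sigma^x_B\otimes\eta^j_D\qquad\text{whenever }p(x)\,p(s,j)>0. \tag{D1}
$$

### Parts 1 and 2

The direct part is (4). For the converse, we extract approximately admissible schemes from a code. The difficulty is that Bob's past outputs may carry $o(n)$ bits about $V$, which need not be small on the scale of one letter. We remove the relevant part of this dependence by conditioning on replicas of the transmission, and we show that this conditioning leaves Alice's measurement approximately normalized.

#### 1. A compactness bound

Let $|\theta^j\rangle_{E_0P'}$ purify $\theta^j_{E_0}$, and let $P=(\hat J,P')$ with
$$
|\psi\rangle_{E_0P}=\sum_j\sqrt{q(j)}\,|j\rangle_{\hat J}\,|\theta^j\rangle_{E_0P'} .
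$$
We may regard $J$ as the outcome of measuring $\hat J$.

A *list* is a nonempty set $\ell\subseteq\{1,\ldots,N\}$. Let $\Pi_\ell$ project $\hat J$ onto the values outside $\ell$. For an operator $\sigma\ge0$ on $B$, define
$$
e_\ell(\sigma)=\min_{\alpha\ge0}\ \sum_{j\in\ell}\|\mathcal N_j(\alpha)-\sigma\otimes\eta_D^j\|_1 .
$$
Each summand is at least $|\mathrm{Tr}\,\alpha-\mathrm{Tr}\,\sigma|$, so the minimum exists. The function $e_\ell$ is continuous and positively homogeneous.

Consider pairs $(\tau,\mu)$, where $\tau=(\tau_\ell)$ is a family of positive operators on $P$ of total trace one, and $\mu$ is a probability measure on the states of $B$. With the weak topology on $\mu$, these pairs form a compact space. The following two functions on it are continuous:
$$
\chi(\mu)=H\Big(\int\sigma\,d\mu\Big)-\int H(\sigma)\,d\mu,
$$
$$
\mathsf F(\tau,\mu)=\Big\|\sum_\ell\tau_\ell-\psi_P\Big\|_1+\sum_\ell\mathrm{Tr}(\Pi_\ell\tau_\ell)+\sum_\ell\mathrm{Tr}(\tau_\ell)\int e_\ell\,d\mu . \tag{D2}
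$$

Suppose that $\mathsf F(\tau,\mu)=0$. By steering, $\tau$ arises from a POVM on $E_0$ whose outcome is a list. By the second term, this list always contains $J$. By the third term, $\mu$ is supported on the compact set of states $\sigma$ with $e_\ell(\sigma)=0$ for every list that occurs. By (D1), each finite ensemble in this set is produced by an admissible scheme. Finitely supported measures are weakly dense, so $\chi(\mu)\le\mathsf R_0(\mathcal N)$.

Fix $\zeta>0$. On the compact set where $\chi\ge\mathsf R_0(\mathcal N)+\zeta$, the function $\mathsf F$ is therefore bounded away from zero. Since $\chi\le\log d$, there is a finite $\lambda\ge0$, depending only on $\zeta$ and the state-dependent channel, such that
$$
\chi(\mu)\le\mathsf R_0(\mathcal N)+\zeta+\lambda\,\mathsf F(\tau,\mu)\qquad\text{for all }(\tau,\mu). \tag{D3}
$$

#### 2. Single-letter terms

Let $(R,0)$ be achievable. By (A2), there are codes with
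$$
I(M;B^n)\ge n(R-\delta),\qquad I(VJ^nD^n;MB^n)\le n\delta,
$$
where $\delta\to0$ as $n\to\infty$. Define
$$
S_i=(V,J^{i-1}),\qquad W_i=(M,B^{i-1}).
$$
Let $\alpha^s$ be the state of $W_iA_i$ given $S_i=s$, after the first $i-1$ channel uses. Given $(V,J^n)$, the state of $W_iB_iD_i$ is $\mathcal N_{J_i}(\alpha^{S_i})$.

Put $\delta_i=I(S_iJ_iD_i;B_i|W_i)$. The chain rule gives
$$
\sum_i\delta_i\le\sum_iI(VJ^nD^n;B_i|W_i)\le n\delta . \tag{D4}
$$
Since $M$ is independent of $(V,J^n)$, we also have
$$
n(R-\delta)\le I(M;B^n|VJ^n)\le\sum_iI(W_i;B_i|S_iJ_i). \tag{D5}
$$

#### 3. Replicas

Fix an integer $k\ge1$. For $1\le i\le n+1$, consider the state
$$
\xi_i=\sum_sp(s)\,|s\rangle\langle s|_{S_i}\otimes\psi^s_{P_i^n}\otimes(\alpha^s_{W_i})^{\otimes k}.
$$
Here $\psi^s_{P_i^n}$ is the conditional state of the purifying systems that have not yet been measured, and $\alpha^s_{W_i}$ is the conditional state of $W_i$. Denote the $k$ replicas of $W_i$ by $\mathbf W_i$, so that $\mathbf W_{i+1}=(\mathbf W_i,\mathbf B_i)$. The states $\xi_i$ and $\xi_{i+1}$ have the same marginal on $P_{i+1}^n\mathbf W_i$. We claim that
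$$
\sum_{i=1}^n I(P_i;\mathbf W_i)_{\xi_i}\le kn\delta . \tag{D6}
$$

Let $a_i=I(P_i^n;\mathbf W_i)_{\xi_i}$. We have $a_1=0$, since $W_1=M$ is independent of $V$, and $a_{n+1}=0$. The marginal of $P_i^n$ is a product state, so
$$
a_i\ge I(P_i;\mathbf W_i)+I(P_{i+1}^n;\mathbf W_i).
$$
On the other hand,
$$
a_{i+1}=I(P_{i+1}^n;\mathbf W_i)+I(P_{i+1}^n;\mathbf B_i|\mathbf W_i).
$$
In $\xi_{i+1}$, the systems $P_{i+1}^n$ are prepared from $S_{i+1}$. Hence
$$
\begin{aligned}
I(P_{i+1}^n;\mathbf B_i|\mathbf W_i)&\le I(S_{i+1};\mathbf B_i|\mathbf W_i)\\
&=H(\mathbf B_i|\mathbf W_i)-kH(B_i|W_iS_{i+1})\\
&\le kI(S_{i+1};B_i|W_i)\le k\delta_i ,
\end{aligned}
$$
where the second inequality uses subadditivity of the conditional entropy. Thus $I(P_i;\mathbf W_i)\le a_i-a_{i+1}+k\delta_i$. Summing over $i$ proves (D6).

#### 4. Conditioning on the replicas

Fix $i$ and drop it from $S,J,W,B,D,P$. Fix $0<\gamma\le1/N$, and define the list
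$$
\Gamma=\Gamma(S)=\{j:\ p(j|S)\ge\gamma\}.
$$
Then $\Pr(J\notin\Gamma)\le N\gamma$ and $H(\Gamma)\le N$.

Let $h_r$ be the infimum of $H(\Gamma|T)$ over the outcomes $T$ of POVMs on $r$ replicas of $W$. Since $N\ge h_0\ge\cdots\ge h_k\ge0$, there is an $r<k$ with $h_r-h_{r+1}\le N/k$. Choose a POVM on $r$ replicas with $H(\Gamma|T)\le h_r+1/k$. Given $S$, its outcome $T$ is independent of all the systems of the actual transmission.

The actual system $W$ can serve as one more replica. Hence, for the outcome $X$ of any POVM on $W$ chosen according to $T$,
$$
I(\Gamma;X|T)\le h_r+\frac1k-h_{r+1}\le\frac{N+1}{k}.
$$
Apply Lemma 9 for each value of $T$, with $\Gamma$ in the role of $B$. By concavity,
$$
I(\Gamma;W|T)\le\kappa_k:=g_{2^N}\Big(\frac{N+1}{k}\Big),
$$
and $\kappa_k\to0$ as $k\to\infty$. Since $(\Gamma,T)$ is generated from $S$, we also have $I(\Gamma;B|WT)\le I(S;B|W)\le\delta_i$. Therefore
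$$
I(\Gamma;WB|T)\le\kappa_k+\delta_i . \tag{D7}
$$

Conditioning on $T$ preserves the rate. Indeed, $H(B|SJ)\le H(B|T)$, and
$$
H(B|WSJ)\ge H(B|W)-\delta_i\ge H(B|WT)-\delta_i .
$$
It follows that
$$
I(W;B|SJ)\le I(W;B|T)+\delta_i . \tag{D8}
$$

#### 5. Applying the compactness bound

For each value $t$ of $T$, choose any POVM on $W$, with outcome $X$. Let $\mu^t$ be the resulting ensemble of states of $B$, so that $\chi(\mu^t)=I(X;B|T=t)$. Put
$$
\tau^t_\ell=\sum_{s:\,\Gamma(s)=\ell}p(s|t)\,\psi^s_P .
$$
We bound the average over $T$ of the three terms of $\mathsf F(\tau^T,\mu^T)$.

The first term averages to at most $\sqrt{2I(P_i;\mathbf W_i)}$, by Pinsker's inequality and data processing. The second averages to $\Pr(J\notin\Gamma)\le N\gamma$.

For the third term, let $\rho^s$, $\rho^{\ell,t}$, and $\rho^t$ be the states of $WB$ given $S=s$, given $(\Gamma,T)=(\ell,t)$, and given $T=t$. Since $\mathrm{Tr}_B\,\mathcal N_j(\alpha^s)=\alpha_W^s\otimes\eta^j_D$, we have $I(JD;W|S)=0$. Thus $I(JD;WB|S)\le\delta_i$, and Pinsker's inequality gives
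$$
\sum_{s,j}p(s)\,p(j|s)\,\|\mathcal N_j(\alpha^s)-\rho^s\otimes\eta^j_D\|_1\le\sqrt{2\delta_i}.
$$
Let $\alpha^{\ell,t}=\sum_sp(s|\ell,t)\alpha^s$, and note that $\rho^{\ell,t}=\sum_sp(s|\ell,t)\rho^s$. Since $p(j|s)\ge\gamma$ for $j\in\Gamma(s)$, convexity of the trace norm yields
$$
\mathbb E\sum_{j\in\Gamma}\|\mathcal N_j(\alpha^{\Gamma,T})-\rho^{\Gamma,T}\otimes\eta^j_D\|_1\le\gamma^{-1}\sqrt{2\delta_i}.
$$
By (D7), $\mathbb E\|\rho^{\Gamma,T}-\rho^T\|_1\le\sqrt{2(\kappa_k+\delta_i)}$. Hence
$$
\mathbb E\sum_{j\in\Gamma}\|\mathcal N_j(\alpha^{\Gamma,T})-\rho^{T}\otimes\eta^j_D\|_1\le\gamma^{-1}\sqrt{2\delta_i}+N\sqrt{2(\kappa_k+\delta_i)}. \tag{D9}
$$

Now apply the chosen POVM to $W$ inside the norm. This cannot increase the norm, and it splits the norm into a sum over the outcomes $x$. In the term for $x$, the state $\alpha^{\ell,t}$ becomes a positive operator on $A$ that does not depend on $j$. The state $\rho^t$ becomes $p(x|t)$ times the corresponding member of the ensemble $\mu^t$. By the definition and homogeneity of $e_\ell$, the left side of (D9) is at least
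$$
\sum_{\ell,t}p(\ell,t)\int e_\ell\,d\mu^t ,
$$
which is the average of the third term.

Restore the index $i$, and let $c_i$ be the supremum of $I(X;B_i|T_i)$ over POVMs on $W_i$ chosen according to $T_i$. Put $\bar c=\frac1n\sum_ic_i$. By (D3), (D4), (D6), and concavity of the square root,
$$
\bar c\le\mathsf R_0(\mathcal N)+\zeta+\lambda\Big[\sqrt{2k\delta}+N\gamma+\gamma^{-1}\sqrt{2\delta}+N\sqrt{2(\kappa_k+\delta)}\Big]. \tag{D10}
$$
By (D4), (D5), and (D8),
$$
R-2\delta\le\frac1n\sum_iI(W_i;B_i|T_i).
$$
For a measurement channel, $W_i$ is classical. We may then take $X=W_i$, so the right side is at most $\bar c$. For a general channel, it is at most $g_d(\bar c)$, by Lemma 9 and concavity.

Let $n\to\infty$, then $k\to\infty$, then $\gamma\to0$, and finally $\zeta\to0$. The right side of (D10) tends to $\mathsf R_0(\mathcal N)$. This proves parts 1 and 2.

### Part 3

Let $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$ have Markov states and zero zero-leakage capacity. By (4), both have $\mathsf R_0=0$. The product state has the form (A1) with $J=(J_1,J_2)$. By part 1, it suffices to show that every admissible scheme for the product has $I(X;B_1B_2)=0$.

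Such a scheme satisfies
$$
(\mathcal N^{(1)}_{j_1}\otimes\mathcal N^{(2)}_{j_2})(\alpha^{x,s})=\sigma^x_{B_1B_2}\otimes\eta^{j_1}_{D_1}\otimes\eta^{j_2}_{D_2}
$$
whenever $p(x)p(s,j_1,j_2)>0$. Measure $B_2$ with a POVM $\{\Upsilon_y\}$, which may depend on $x$, and call the outcome $Y$. Define the positive operator
$$
\tilde\alpha_{A_1}=\mathrm{Tr}_{B_2D_2}\big[\Upsilon_y\,\mathcal N^{(2)}_{j_2}(\alpha^{x,s})\big].
$$
For the same indices,
$$
\mathcal N^{(1)}_{j_1}(\tilde\alpha)=\mathrm{Tr}_{B_2}(\Upsilon_y\sigma^x)\otimes\eta^{j_1}_{D_1},
$$
and in particular $\mathrm{Tr}\,\tilde\alpha=p(y|x)$.

The pair $(S,J_2)$ is the outcome of a POVM on the first CSI system, because Alice can draw $J_2$ and prepare the second CSI system herself. By (D1), the normalized operators $\tilde\alpha$ form an admissible scheme for $\mathcal N^{(1)}$, with measurement outcome $(S,J_2)$ and auxiliary variable $(X,Y)$. Hence $I(XY;B_1)=0$ for every choice of the POVMs. Lemma 9 then gives $I(XB_2;B_1)=0$.

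Exchanging the channels gives $I(X;B_2)=0$. Therefore
$$
I(X;B_1B_2)\le I(X;B_2)+I(XB_2;B_1)=0 .
$$
∎

## Appendix E: Proof of Theorem 6

Necessity follows from part 3 of Theorem 5. For sufficiency, note that $I(E_0;E|C)=I(E_0;F)$, so neither $\varphi_{E_0F}$ nor $\varphi_{GC}$ is a product state.

A non-product state has local observables $O,O'$ of mean zero and norm at most one with $\langle O\otimes O'\rangle>0$. The POVMs $\{\frac12(\mathbb 1\pm O)\}$ and $\{\frac12(\mathbb 1\pm O')\}$ yield two uniform bits. Their sum is biased and is independent of each of them. In this way we obtain bits $\hat U,U$ from $E_0,F$, and bits $P,\hat P$ from $G,C$.

Both channels take an input bit $A$ and measure $U$ and $P$. They draw a fair flag $Q$ and a fresh noise bit $Z$ distributed as $P+\hat P$. The output is $(Q,K)$, where $K$ is given by the following table.

| | $Q=0$ | $Q=1$ |
|---|---|---|
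| $\mathcal M_1$ | $A+U+Z$ | $A+P$ |
| $\mathcal M_2$ | $A+U+Z$ | $U+P$ |

### 1. Direct Part

Alice applies the two-outcome POVM that records only $S=\hat U_1+\hat U_2$. For an independent uniform bit $X$, she sends a fresh uniform bit $A_1$ and $A_2=A_1+X+S$.

If $Q_1=Q_2=0$, then
$$
K_1+K_2=X+(U_1+\hat U_1)+(U_2+\hat U_2)+Z_1+Z_2 .
$$
The total noise is a sum of independent biased bits, so it is biased. It is independent of $(X,S,C_1,C_2)$. The bit $K_1$ is uniform and independent of all these variables.

For the other flag values, note that $U_2$ is uniform and independent of $(X,S,P_1,P_2,C_1,C_2,Z_1,Z_2)$. The bit $A_1$ is uniform and independent of these variables and of $(U_1,U_2)$. Now $K_1$ contains $A_1$ as a summand, so it is uniform and independent of all of them. If $Q_2=1$, then $K_2=U_2+P_2$. If $(Q_1,Q_2)=(1,0)$, then
$$
K_1+K_2=U_2+X+S+P_1+Z_2 .
$$
In both cases, $(K_1,K_2)$ is uniform and independent of $(X,S,C_1,C_2)$.

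The scheme is thus admissible and has $I(X;Y_1Y_2)>0$. By (4), $\mathbb C(\mathcal M_1\otimes\mathcal M_2,0)>0$.

### 2. Converse Part

Consider a code for one of the two channels. Let $\Xi^n=A^n$ for $\mathcal M_1$ and $\Xi^n=U^n$ for $\mathcal M_2$. For a fixed set $\mathcal I$, put
$$
\Delta(\mathcal I)=|\mathcal I|-H(\Xi_{\mathcal I}+Z_{\mathcal I}\,|\,MV).
$$
Now let $\mathcal I=\{i:Q_i=0\}$. Given $(M,V)$, the variables $A^n$, $U^n$, $Z^n$, and $(P^n,\hat P^n)$ are independent. The flagged outputs are uniform and independent of the others, and adding an independent vector cannot decrease entropy. Hence
$$
I(M;Y^n)\le\mathbb E\Delta(\mathcal I).
$$
Measuring $C^n$ to obtain $\hat P^n$ gives
$$
I(C^n;Y^n|MV)\ge I(\hat P_{\mathcal I^c};\ \Xi_{\mathcal I^c}+P_{\mathcal I^c}\,|\,MVQ^n)=\mathbb E\Delta(\mathcal I^c),
$$
because $P+\hat P$ is independent of $\hat P$ and distributed as $Z$. The sets $\mathcal I$ and $\mathcal I^c$ have the same law, so (A2) gives $R\le L$. Thus $\mathbb C(\mathcal M_1,0)=\mathbb C(\mathcal M_2,0)=0$. ∎
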